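# THE CONVERGENCE THRESHOLD OF AN EIGHTH ORDER METHOD UNDER THE HYPOTHESES OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eighth order method analysed by Argyros, George and Erappa under two conditions that make Newton's method quadratically convergent without requiring a continuous derivative. The first bounds the relative deviation of $F'(x)$ from $F'(x^*)$ by a constant $\omega<1$. The second bounds the Newton remainder by $K\|x-x^*\|^2$. In every real Banach space of dimension at least two, these conditions guarantee local convergence of the eighth order method if and only if $\omega<1/2$. In that case $(1-2\omega)^3/(3K)$ is a radius of convergence. As $\omega\uparrow1/2$, this radius cannot be enlarged by a factor greater than $2+o(1)$, and in Hilbert spaces that factor is attained. We also construct a planar system, polynomial except for one absolute value, for which Newton's method converges quadratically near the root, while the eighth order method generates an unbounded sequence from almost every nearby initial point.

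*2020 Mathematics Subject Classification.* Primary 65J15; Secondary 65H10, 49M15.

*Key words and phrases.* Jarratt-type method, optimal radius of convergence, Banach space, semismooth equation.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. We consider the computation of a solution $x^*$ of

$$F(x)=0, \tag{1.1}$$

with $F'(x^*)^{-1}\in L(Y,X)$, by the method

$$\begin{aligned}
r_n&=x_n-F'(x_n)^{-1}F(x_n),\\
y_n&=\tfrac12(x_n+r_n),\\
z_n&=\tfrac13(4y_n-x_n),\\
u_n&=y_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n),\\
v_n&=u_n+2(F'(x_n)-3F'(z_n))^{-1}F(u_n),\\
x_{n+1}&=v_n+2(F'(x_n)-3F'(z_n))^{-1}F(v_n).
\end{aligned} \tag{1.2}$$

It consists of Jarratt's step [7] and two corrections that reuse the same linear operator; see Cordero, Torregrosa and Vassileva [5]. Jaiswal [6] proved order eight in Banach spaces when $F'''$ is Lipschitz continuous. Argyros, George and Erappa [2] obtained a convergence ball from hypotheses on $F'$ alone; see also [1]. (The display of the method in [2] has misprints in $y_n$ and $u_n$. Formula (1.2) is the version used in the proof given there.)

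The main hypotheses of [2] are a modulus of continuity $q_0$ for $F'(x^*)^{-1}F'$ at $x^*$ and a modulus of continuity $q$ near $x^*$, with $q_0(0)=q(0)=0$. Newton's method does not need continuity of $F'$. Suppose only that there are constants $\omega\ge0$ and $K>0$ such that, for each $x\in D$,

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega, \tag{1.3}$$

$$\|F'(x^*)^{-1}(F'(x)(x-x^*)-F(x))\|\le K\|x-x^*\|^2. \tag{1.4}$$

If $\omega<1$, a Newton step has error at most $K\|x-x^*\|^2/(1-\omega)$. Thus Newton's method converges quadratically in any ball about $x^*$ that lies in $D$ and has radius at most $(1-\omega)/K$.

Condition (1.3) is the center condition of [2] with $q_0\equiv\omega$. Condition (1.4) holds with $K=L/2$ when $q(t)=Lt$. Remainder conditions like (1.4) underlie the nonsmooth Newton methods of Kojima and Shindo [8], Kummer [9], Qi and Sun [11], and Chen, Nashed and Qi [4]. Potra, Qi and Sun [10] carried that theory over to secant methods, for general semismooth equations on the line and for certain structured systems.

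We ask how far the convergence theorem for (1.2) can be extended in the same direction. Let $U(x,\rho)$ be the open ball with center $x$ and radius $\rho$. Define the *optimal radius* $R_X(\omega,K)$ as the supremum of all $\rho\ge0$ with the following property: whenever (1.3) and (1.4) hold and $U(x^*,\rho)\subseteq D$, method (1.2) is well defined and converges to $x^*$ from each $x_0\in U(x^*,\rho)$.

For every $X$ with $\dim X\ge2$ we prove that $R_X(\omega,K)=0$ if $\omega\ge1/2$. For $\omega<1/2$ we prove

$$\frac{(1-2\omega)^3}{3K}\le R_X(\omega,K)\le\Big(\frac23+o(1)\Big)\frac{(1-2\omega)^3}{K}, \tag{1.5}$$

where the upper bound is asymptotic as $\omega\uparrow1/2$. The constant $2/3$ is exact in Hilbert spaces. Hence the radius of (1.2) collapses cubically, while that of Newton's method stays above $1/(2K)$. No collapse occurs on the real line.

The cause is the operator $F'(x_n)-3F'(z_n)$. The points $x_n$ and $z_n$ lie on almost the same ray from $x^*$. Condition (1.4) controls the derivative along that ray, but allows the transversal derivative to change by a factor of three between the two points. For piecewise smooth equations this can destroy convergence from almost every initial point. The analyses [1, 2, 5, 6] give sufficient conditions for operators with a continuous derivative, and we know of no earlier result on this threshold or on the radius near it.

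Section 2 proves convergence for $\omega<1/2$. Section 3 proves that the threshold and the asymptotic radius are sharp. Section 4 treats piecewise smooth equations, and Section 5 gives concrete examples.

## 2. Local convergence

Let $0\le\omega<1/2$ and put $\delta=1-2\omega$. Define the scalar functions

$$g_1(t)=\frac{Kt}{1-\omega},\qquad g_2(t)=\frac{1+g_1(t)}2,\qquad g_3(t)=\frac{1+2g_1(t)}3,$$

$$g_4(t)=\frac{3Kt}{\delta},\qquad g_5(t)=\frac{3Kt}{\delta^2},\qquad g_6(t)=\frac{3Kt}{\delta^3}.$$

Since $1-\omega=(1+\delta)/2\ge\delta^2$, for $0\le t<\delta^3/(3K)$ we have

$$g_1(t)\le\min\{2Kt,\ \delta/3\},\qquad 0\le g_i(t)<1\quad(i=1,\dots,6). \tag{2.1}$$

**Theorem 2.1.** *Suppose that (1.3) and (1.4) hold with $\omega<1/2$, that $0<\rho\le\delta^3/(3K)$, and that $U(x^*,\rho)\subseteq D$. For each $x_0\in U(x^*,\rho)$, method (1.2) is well defined, stays in this ball and converges to $x^*$. With $t_n=\|x_n-x^*\|$, the distances of $r_n,y_n,z_n,u_n,v_n,x_{n+1}$ from $x^*$ are at most $g_1(t_n)t_n,\dots,g_6(t_n)t_n$, respectively. In particular,*

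$$\|x_{n+1}-x^*\|\le\frac{3K}{(1-2\omega)^3}\|x_n-x^*\|^2.$$

*Proof.* Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we may assume that $Y=X$, $x^*=0$ and $F'(0)=I$. Put $P(x)=F(x)-x$. The hypotheses become

$$\|P'(x)\|\le\omega,\qquad \|P'(x)x-P(x)\|\le K\|x\|^2.$$

The function $\lambda\mapsto P(\lambda x)/\lambda$ tends to $0$ as $\lambda\downarrow0$, and its derivative has norm at most $K\|x\|^2$ on $(0,1]$. The mean value inequality, which needs no continuity of the derivative, gives

$$\|P(x)\|\le K\|x\|^2,\qquad\text{and hence}\qquad\|P'(x)x\|\le2K\|x\|^2. \tag{2.2}$$

Consider one step from $x$, with $t=\|x\|<\rho$. We omit the index $n$ and write $x_+$ for the new iterate. Put $V=P'(x)$ and $B=I+V$. By the Banach lemma, $\|B^{-1}\|\le1/(1-\omega)$. Also $Br=Vx-P(x)$, so

$$\|Br\|\le Kt^2,\qquad\|r\|\le g_1(t)t. \tag{2.3}$$

The bounds for $y=(x+r)/2$ and $z=(x+2r)/3$ follow.

Next put $W=P'(z)$ and

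$$A=\tfrac12(3F'(z)-F'(x))=I+\tfrac12(3W-V).$$

Then $\|A-I\|\le2\omega$, so $A$ is invertible and $\|A^{-1}\|\le1/\delta$. The last three substeps read

$$u=\tfrac12r+\tfrac12A^{-1}(Ax-F(x)),\qquad v=u-A^{-1}F(u),\qquad x_+=v-A^{-1}F(v). \tag{2.4}$$

In $Ax-F(x)=\frac32Wx-\frac12Vx-P(x)$, substitute $Wx=3Wz-2Wr$ and $Vx=Br+P(x)$. This gives

$$Ax-F(x)=\tfrac32w-\big(3W+\tfrac12B\big)r,\qquad w:=3Wz-P(x). \tag{2.5}$$

By (2.2),

$$\|w\|\le(1+6g_3(t)^2)Kt^2. \tag{2.6}$$

Since $3W+\frac12B=\frac12A+\frac34(3W+V)$, we obtain

$$u=\tfrac14r+\tfrac34A^{-1}\big(w-\tfrac12(3W+V)r\big).$$

By (2.1), $\frac34(1+6g_3(t)^2)\le\frac54+\frac89\delta$. Therefore

$$\|u\|\le\frac{3}{4\delta}\|w\|+\frac{3-2\delta}{4\delta}\|r\|
\le\Big(\frac54+\frac89\delta+\frac32-\delta\Big)\frac{Kt^2}{\delta}\le g_4(t)t.$$

Finally, for each $a\in D$ with $K\|a\|\le\delta$,

$$\|a-A^{-1}F(a)\|=\|A^{-1}((A-I)a-P(a))\|\le\frac{2\omega+K\|a\|}{\delta}\|a\|\le\frac{\|a\|}{\delta}. \tag{2.7}$$

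Taking $a=u$ and then $a=v$ gives the remaining two bounds. By induction, $t_{n+1}\le g_6(t_0)t_n$ with $g_6(t_0)<1$, which proves convergence. □

In a Hilbert space the radius can be asymptotically doubled.

**Theorem 2.2.** *There is an absolute constant $C>0$ such that, for every real Hilbert space $X$ and $1/4\le\omega<1/2$,*

$$R_X(\omega,K)\ge\frac{\delta^3}{(\frac32+C\sqrt\delta\,)K}.$$

*Proof.* Keep the preceding notation and suppose that $Kt\le\delta^3$. Then $g_1(t)\le2\delta^3\le1/4$, and (2.3)–(2.7) remain valid. Put

$$S=\tfrac12I+W,\qquad T=\tfrac12I-V,\qquad N=3S-T=3W+B,$$

so that $2A=3S+T$. Since $\|W^*\|\le1/2$, for each $a\in X$ we have

$$\|S^*a\|^2=\tfrac14\|a\|^2+\langle W^*a,a\rangle+\|W^*a\|^2\le\langle S^*a,a\rangle.$$

The same inequality holds for $T$. Consequently,

$$\|N^*a\|^2\le4\big(3\|S^*a\|^2+\|T^*a\|^2\big)\le8\langle A^*a,a\rangle.$$

For $a=(A^*)^{-1}b$ the right side is at most $8\|b\|^2/\delta$. Thus $\|A^{-1}N\|\le\sqrt{8/\delta}$.

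By (2.4) and (2.5),

$$u=\tfrac12r+A^{-1}\big(\tfrac34w+\tfrac14Br\big)-\tfrac12A^{-1}Nr.$$

Here $\|r\|\le2Kt^2$, $\|Br\|\le Kt^2$ and $\|w\|\le(\frac53+O(\delta^3))Kt^2$. Hence

$$\|u\|\le\Big(1+\frac{3/2+O(\delta^3)}{\delta}+\sqrt{\frac8\delta}\Big)Kt^2\le\frac{cKt^2}{\delta},\qquad c=\frac32+C\sqrt\delta.$$

If $t<\delta^3/(cK)$, then $\|u\|\le\delta^2t$. Now (2.7) gives $\|v\|\le\delta t$ and $\|x_+\|\le(cKt/\delta^3)t$. Induction completes the proof as before. □

**Remark 2.3.** (a) Under (1.4), the requirement $q_0(0)=0$ in [2] can be relaxed to $q_0(0)<1/2$, and the function $q$ is not needed. It suffices to apply Theorem 2.1 on a small ball.

(b) If $X=\mathbb R$, then (2.2) gives $|P'(x)|\le2K|x|$. So (1.3) holds automatically with $\omega=1/6$ on $U(x^*,1/(12K))$. Since $(2/3)^3/3>1/12$, Theorem 2.1 gives $R_{\mathbb R}(\omega,K)\ge1/(12K)$ for every $\omega$.

## 3. Sharpness of the radius

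Fix $\omega,k>0$. Call a triple $(b,c,\xi)$, where $b=(s,\tau)$, $s>0$, $c\in\mathbb R$ and $\xi\in\mathbb R^2$, *admissible* if

$$|\xi_1|+|\xi_2|<\omega,\qquad|\xi\cdot b-c|<ks^2. \tag{3.1}$$

Call a function $p\in C^\infty(\{s>0\})$ admissible if all triples $(b,p(b),\nabla p(b))$ are admissible. The following lemma is an elementary instance of Gromov's local flexibility principle; see [3].

**Lemma 3.1.** *Let the function $p$ and the triple $(a,p(a),\xi)$ be admissible. There is an admissible $\tilde p$, equal to $p$ outside an arbitrarily small disc about $a$, with $\tilde p(a)=p(a)$ and $\nabla\tilde p(a)=\xi$.*

*Proof.* Take a smooth $\zeta_0:\mathbb R\to[0,1]$ with $\zeta_0=1$ on $(-\infty,-2]$, $\zeta_0=0$ on $[0,\infty)$ and $|\zeta_0'|\le1$. For small $d>0$ set $\zeta(b)=\zeta_0(d\ln(|b-a|/d))$ and $\zeta(a)=1$. Then $\zeta$ is smooth and $|b-a|\,|\nabla\zeta(b)|\le d$. Put

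$$\tilde p(b)=p(b)+\zeta(b)\,(\xi-\nabla p(a))\cdot(b-a).$$

For $|b-a|\le d$, the triple $(b,\tilde p(b),\nabla\tilde p(b))$ lies within $O(d)$ of the compact segment $\{a\}\times\{p(a)\}\times[\nabla p(a),\xi]$. Conditions (3.1) are open, and convex in $\xi$. Hence $\tilde p$ is admissible for small $d$. □

**Theorem 3.2.** *Let $X$ be a real Banach space with $\dim X\ge2$, let $K>0$ and let $c_0>2/3$. For every $\omega<1/2$ sufficiently close to $1/2$ there is a $C^\infty$ operator $F:X\to X$ with the following properties:*

*(a) $F$ is the identity near $x^*=0$ and satisfies (1.3) and (1.4) on $X$;*

*(b) method (1.2) has a cycle of period two in $U(0,c_0\delta^3/K)$.*

*Proof.* We first construct a cycle on the unit sphere and then rescale. Fix $\varepsilon\in(0,1/10)$ with $2(1+\varepsilon)/(3-7\varepsilon)<c_0$. All asymptotic statements refer to $\delta\to0$ with $\varepsilon$ fixed.

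*Parameters.* Put $\tilde\omega=\omega-\delta^2$ and $\tilde\delta=1-2\tilde\omega=\delta+2\delta^2$. For $\kappa>0$ define

$$\eta=(1-\varepsilon)\kappa,\qquad\theta_0=\frac{2\eta}{1+\tilde\omega},\qquad\mu=\tilde\omega\theta_0+\tfrac23(1-5\varepsilon)\kappa,\qquad
\sigma=\frac{\theta_0}4+\frac{\eta+\frac32\mu}{2\tilde\delta}.$$

The ratio $\sigma/\kappa$ does not depend on $\kappa$ and equals $(3-7\varepsilon+o(1))/(2\delta)$. We determine $\kappa$ by requiring

$$\sigma=\Big(\frac{\tilde\delta}{1-\tilde\delta}\Big)^2,\qquad\text{so that}\qquad\kappa=\Big(\frac2{3-7\varepsilon}+o(1)\Big)\delta^3. \tag{3.2}$$

Admissibility will refer to $\omega$ and $k=(1+\varepsilon)\kappa$.

*A scalar function.* Choose smooth functions, depending only on $\varepsilon$, as follows:

- $\alpha\ge0$ has compact support in $(0,\infty)$, $|\alpha'|\le1$, and $\alpha(s)=s-\varepsilon$ on $[\frac13,1]$;
- $\beta(0)=0$, $0\le\beta'\le1$, and $\beta=\frac13-2\varepsilon$ on $[\frac13-\varepsilon,\infty)$;
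- $0\le\psi\le1$, $\psi=1$ on $[-\frac14,\frac14]$, and $\psi=0$ outside $[-\frac12,\frac12]$;
- $0\le\chi\le1$, $\chi=0$ outside $[0,2]$, $\chi(1)=1$, and $|\chi'|\le1+\varepsilon$.

For $s>0$ put

$$h(s,\theta)=\kappa\big[2\beta(\alpha(s))\chi(\theta/\theta_0)-\alpha(s)\psi(\theta)\big],\qquad p(s,\tau)=s\,h(s,\tau/s).$$

With $\theta=\tau/s$ we have

$$p_\tau=h_\theta,\qquad p_s=h+sh_s-\theta h_\theta,\qquad sp_s+\tau p_\tau-p=s^2h_s.$$

For small $\delta$, $\psi=1$ on the support of $\chi(\cdot/\theta_0)$. Thus $|h_s|=\kappa|\alpha'|\,|2\beta'\chi-\psi|\le\kappa$. Since $(\theta/\theta_0)\chi'(\theta/\theta_0)$ is bounded, $p_s=O(\kappa)$ uniformly. Moreover,

$$|p_\tau|\le(1+\tilde\omega)\Big(\frac13-2\varepsilon\Big)\frac{1+\varepsilon}{1-\varepsilon}+O(\kappa)\le\frac12-2\varepsilon+O(\kappa).$$

Hence $p$ is admissible for small $\delta$.

At the points $a_1=(1,0)$ and $a_2=(\frac13,\frac{\theta_0}3)$ we have $p(a_1)=-\eta$ and $p(a_2)=(\frac19-\varepsilon)\kappa$. We wish to prescribe

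$$\nabla p(a_1)=(0,\tilde\omega),\qquad\nabla p(a_2)=(\mu,-\tilde\omega). \tag{3.3}$$

These gradients satisfy the first inequality in (3.1), because $\mu=O(\delta^3)$ is smaller than $\delta^2$. They satisfy the second, because $\xi\cdot b-c$ equals $\eta$ at $a_1$ and $\eta/9$ at $a_2$. By Lemma 3.1 we may therefore assume (3.3).

Extend $p$ by zero to $s\le0$. It is smooth on $\mathbb R^2$ and supported in a set $\{s_1\le s\le s_2,\ |\tau|\le s/2\}$, where $0<s_1<s_2$ depend only on $\varepsilon$.

*The operator.* By Auerbach's lemma in a two-dimensional subspace and the Hahn–Banach theorem, there are unit vectors $e_1,e_2\in X$ and functionals $\ell_1,\ell_2$ of norm one with $\ell_i(e_i)=1$ and $\ell_i(e_j)=0$ for $i\ne j$. Define

$$F(x)=x+p(\ell_1(x),\ell_2(x))\,e_2+p(\ell_2(x),\ell_1(x))\,e_1. \tag{3.4}$$

The two added terms have disjoint supports and vanish on $U(0,s_1)$. Admissibility gives

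$$\|F'(x)-I\|<\omega,\qquad\|F'(x)x-F(x)\|\le k\|x\|^2\qquad(x\in X).$$

*The cycle.* Start at $x=e_1$. By (3.3),

$$F(x)=e_1-\eta e_2,\qquad F'(x)e_1=e_1,\qquad F'(x)e_2=(1+\tilde\omega)e_2.$$

Hence $r=\frac12\theta_0e_2$ and $z=\frac13(e_1+\theta_0e_2)$. The operator $A=\frac12(3F'(z)-F'(x))$ is invertible, since $\|A-I\|\le2\omega<1$. By (3.3) again,

$$Ae_1=e_1+\tfrac32\mu e_2,\qquad Ae_2=\tilde\delta e_2.$$

Now (2.4) gives $u=\sigma e_2$.

By (3.2), both $\sigma$ and $\sigma/\tilde\delta$ are smaller than $s_1$ for small $\delta$. The last two substeps therefore evaluate $F$ where it is the identity, and

$$v=(1-1/\tilde\delta)\sigma e_2,\qquad x_+=(1-1/\tilde\delta)^2\sigma e_2=e_2.$$

The same computation with the indices exchanged sends $e_2$ to $e_1$.

Finally, replace $F(x)$ by $cF(x/c)$ with $c=k/K$. The new operator satisfies (1.3) and (1.4) and has the cycle $\{ce_1,ce_2\}$. By (3.2) and the choice of $\varepsilon$, we have $c<c_0\delta^3/K$ for small $\delta$. □

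**Corollary 3.3.** *Let $X$ be a real Banach space with $\dim X\ge2$ and let $K>0$.*

*(a) The bounds (1.5) hold. If $X$ is a Hilbert space, then*

$$\lim_{\omega\uparrow1/2}\frac{K\,R_X(\omega,K)}{(1-2\omega)^3}=\frac23.$$

*(b) There is a Fréchet differentiable $F:X\to X$, with $F(0)=0$ and $F'(0)=I$, which satisfies (1.4) and $\|F'(x)-I\|<1/2$ at every point, and for which cycles of (1.2) of period two accumulate at $0$. In particular, $R_X(\omega,K)=0$ for $\omega\ge1/2$.*

*Proof.* Part (a) combines Theorems 2.1, 2.2 and 3.2.

For (b), put $\nu(x)=\max\{|\ell_1(x)|,|\ell_2(x)|\}$. Fix $\varepsilon$, and let $I+P_j$ be the rescaled operators constructed above for a sequence $\omega_j\uparrow1/2$. The support of $P_j$, and all points at which its cycle evaluates the operator or its derivative, lie in a shell $\{b_j\le\nu\le b_j'\}$ with $b_j>0$ and $b_j'\to0$. Pass to a subsequence with disjoint shells and set $F=I+\sum_jP_j$. All the cycles persist, and $F$ is smooth where $\nu>0$.

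Integrating the second inequality in (3.1) along rays, as in the proof of (2.2), gives $\|F(x)-x\|\le K\nu(x)^2$. So $F$ is also Fréchet differentiable where $\nu=0$, with $F(x)=x$ and $F'(x)=I$ there. The required inequalities hold inside each shell by construction and are trivial elsewhere. □

**Remark 3.4.** (a) Theorem 3.2 is consistent with [2]. Its operators have Lipschitz continuous derivatives, but the Lipschitz constants are very large. Newton's method converges for all of them on $U(0,1/(2K))$.

(b) For spaces that are not Hilbert spaces, we do not determine the asymptotic constant beyond the bounds $1/3$ and $2/3$.

## 4. Piecewise smooth equations

We now allow $F$ to be nondifferentiable at the root. Let $C_1,\dots,C_J$ be closed convex polyhedral cones that cover $\mathbb R^d$ and have nonempty, pairwise disjoint interiors. Let $\Phi$ be continuous, with $\Phi(x)=M_ix$ on $C_i$ and each $M_i$ nonsingular. Consider

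$$F=\Phi+Q,\qquad Q\in C^2,\quad Q(0)=0,\quad Q'(0)=0. \tag{4.1}$$

As in [8], $F'(x)$ means $M_i+Q'(x)$ for any $i$ with $x\in C_i$. An iteration is stopped if it reaches $0$. Since $F'(x)x-F(x)=O(\|x\|^2)$ and the inverses $F'(x)^{-1}$ are bounded near $0$, Newton's method converges quadratically from all points near $0$.

**Theorem 4.1.** *For a given $\Phi$, the following are equivalent.*

*(a) For every $Q$ as in (4.1), method (1.2) is well defined and converges to $0$ from all points of some neighborhood of $0$.*

*(b) The matrix $3M_j-M_i$ is nonsingular whenever $C_i\cap C_j\ne\{0\}$.*

*Under (b), convergence is at least quadratic. If (b) fails, then for some quadratic $Q$ the method is undefined on an open set whose closure contains $0$.*

*Proof.* Assume (b), and let $t=\|x\|>0$ be small. Then $r=O(t^2)$ and $3z=x+O(t^2)$. Let $i$ and $j$ be the indices used at $x$ and $z$. Two cones that meet only at $0$ cut the unit sphere in sets at positive distance. Hence $C_i\cap C_j\ne\{0\}$, and $A=\frac12(3M_j-M_i)+O(t)$ has a uniformly bounded inverse.

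Since $\Phi$ is Lipschitz continuous,

$$M_jx=\Phi(3z)+O(t^2)=\Phi(x)+O(t^2).$$

Thus $Ax-F(x)=O(t^2)$. By (2.4), the points $u$, $v$ and $x_+$ are all $O(t^2)$. This proves (a).

Conversely, let $0\ne a\in C_i\cap C_j$ with $3M_j-M_i$ singular. Choose a linear functional $\ell$ with $\ell(a)=1$ and a point $b\in\operatorname{int}C_j$ with $\ell(b)=1$. Put $Q(x)=\ell(x)^2M_i(b-a)$. For $x\in\operatorname{int}C_i$ we obtain $r=\ell(x)^2(b-a)$. Therefore $\ell(z)=\ell(x)/3$ and $3Q'(z)=Q'(x)$. It follows that $3F'(z)-F'(x)=3M_j-M_i$ on the open set

$$\{x\in\operatorname{int}C_i:\ x+2\ell(x)^2(b-a)\in\operatorname{int}C_j\}.$$

For $0<t<1/2$, the point $ta$ lies in the closure of this set, since $(1-2t)a+2tb\in\operatorname{int}C_j$. So does $0$. □

If $C_i$ and $C_j$ meet in a set of dimension $d-1$, then $M_j-M_i$ has rank at most one. The determinant is then affine on the line through these matrices. So $3M_j-M_i$ is singular exactly when $\det M_i=3\det M_j$.

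The bad set in the last proof is a thin cusp, and one might expect most initial points to avoid it. The next theorem shows that the method can steer almost all of them into it.

**Theorem 4.2.** *There are a polynomial $G(s)=s^2+2s^3+O(s^5)$ of degree at most $11$ and a number $\varepsilon_0>0$ with the following property. For $\lambda\in\{0,1\}$ let*

$$F(s,\tau)=\big(s+s^2,\ \ 2\tau+|\tau|+\lambda s^{20}\tau-G(s)\big), \tag{4.2}$$

*and consider initial points $x_0=(s_0,\tau_0)$ with $0<|s_0|\le\varepsilon_0$ and $|\tau_0|\le1$.*

*(a) If $\lambda=0$, then $F'(x_n)-3F'(z_n)$ is singular for $n=0$ or for $n=1$.*

*(b) If $\lambda=1$, then method (1.2) is well defined for all $n$. For each $s_0$, and for all $\tau_0$ with at most one exception,*

$$\liminf_{n\to\infty}\|x_n\|=0,\qquad\limsup_{n\to\infty}\|x_n\|=\infty.$$

*The exceptional initial points form a set of Lebesgue measure zero.*

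The map (4.2) has the form (4.1), with matrices $\operatorname{diag}(1,1)$ and $\operatorname{diag}(1,3)$. So Newton's method converges quadratically near $0$. Relative to their mean, the two matrices deviate by exactly $1/2$, the threshold of Section 3.

*Proof.* Write $x=(s,\tau)$, $r=(s_r,\tau_r)$, and similarly for $z$, $u$, $v$ and $x_+$.

*Step 1: the first coordinate and the choice of $G$.* The first coordinates depend only on $s$. Directly from (2.4),

$$s_r=\frac{s^2}{1+2s},\quad s_z=\frac{s+2s_r}3,\quad s_u=\frac{s_r^2}{1+2s_r},\quad s_v=\frac{s_u(2s_r-s_u)}{1+2s_r},\quad s_+=\frac{s_v(2s_r-s_v)}{1+2s_r}.$$

Up to factors $1+O(s)$, the last three numbers are $s^4$, $2s^6$ and $4s^8$.

Let $G(0)=0$ and $G'(s)=2s+\sum_{j=2}^{10}c_js^j$. Put $\gamma(s)=\frac12(3G'(s_z)-G'(s))$. We require

$$\gamma(s)=\frac{s_v^2-s_+^2/4}{s_v-s_+}+O(s^{11}). \tag{4.3}$$

The fraction is a rational function of $s$ with expansion $2s^6+O(s^7)$. We have

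$$3s_z-s=2s^2-4s^3+O(s^4),\qquad3s_z^j-s^j=(3^{1-j}-1)s^j+O(s^{j+1})\quad(j\ge2).$$

Thus (4.3) determines $c_2,\dots,c_{10}$ successively and uniquely. Using $3s_z^2-s^2=-\frac23s^2+\frac43s^3+O(s^4)$, we find $c_2=6$ and $c_3=0$. So $G$ has the stated form, $\gamma=O(s^6)$, and

$$G(s)+\tfrac12G'(s)(s_r-s)=s^4+O(s^5), \tag{4.4}$$

$$G(s_v)+\gamma(s)(s_+-s_v)=\tfrac14s_+^2+O(s^{17}). \tag{4.5}$$

*Step 2: the second coordinate.* Define

$$\Omega=\{0<|s|\le\varepsilon_0,\ |\tau|\le s^{-8}\},\qquad
\Lambda=\Big\{0<s\le\varepsilon_0,\ \frac{s^2}{13}\le\tau\le\frac{3s^2}{10}\Big\}.$$

All estimates below are uniform on $\Omega$. We take $\varepsilon_0<1$ sufficiently small, and in particular so small that $0<s_+\le|s|/2$. The set $\Omega$ contains $\Lambda$ and all the initial points under consideration.

Put $\varphi(\tau)=2\tau+|\tau|$ and $k(s)=\lambda s^{20}$. Let $m,m'\in\{1,3\}$ be the slopes of $\varphi$ used at $x$ and $z$. The second row of $A$ is $(-\tilde\gamma,\,b)$, where

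$$\tilde\gamma=\gamma-\tfrac12\big(3k'(s_z)\tau_z-k'(s)\tau\big),\qquad b=\tfrac12(3m'-m)+\tfrac12\big(3k(s_z)-k(s)\big).$$

The method gives $\tau_z=(\tau+2\tau_r)/3$ and

$$(m+k(s))\tau_r=G(s)+(G'(s)-k'(s)\tau)(s_r-s), \tag{4.6}$$

$$b(2\tau_u-\tau_r-\tau)=G(s)-(m+k(s))\tau+\tilde\gamma(2s_u-s_r-s), \tag{4.7}$$

$$b(\tau_v-\tau_u)=G(s_u)-\varphi(\tau_u)-k(s_u)\tau_u+\tilde\gamma(s_v-s_u), \tag{4.8}$$

$$b(\tau_+-\tau_v)=G(s_v)-\varphi(\tau_v)-k(s_v)\tau_v+\tilde\gamma(s_+-s_v). \tag{4.9}$$

On $\Omega$ we have $k'(s)\tau=O(s^{11})$. Hence

$$m\tau_r=-s^2+O(s^3),\qquad\tilde\gamma=\gamma+O(s^{11}). \tag{4.10}$$

If $m=1$, then $\tau\le0$, so $\tau_z<0$ and $m'=1$. There are therefore two cases. We call the step *regular* if $m=m'$, and *crossing* if $(m,m')=(3,1)$. Every step with $\tau<0$ is regular. By (4.10), every step from $\Lambda$ is crossing.

*Step 3: a regular step ends in $\Lambda$.* Here $b=m+O(s^{20})$, so the step is well defined. Adding (4.6) and (4.7) and using (4.4), we get

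$$m\tau_u=s^4+O(s^5)>0.$$

Thus $\varphi(\tau_u)=3\tau_u$, and (4.8) gives

$$b\tau_v=(m-3)\tau_u+s^8+O(s^9).$$

It follows that $\tau_v>0$ if $m=3$ and $\tau_v<0$ if $m=1$. In both cases $\varphi(\tau_v)=m\tau_v$. Now (4.9), (4.10) and (4.5) yield $b\tau_+=\frac14s_+^2+O(s^{17})$, that is,

$$\frac{\tau_+}{s_+^2}=\frac1{4m}+O(s).$$

Both $1/12$ and $1/4$ lie in $(1/13,3/10)$, so $x_+\in\Lambda$.

If $\lambda=0$, then $b=0$ in a crossing step. Either the first step is crossing, or it is regular and the second is crossing. This proves (a).

*Step 4: crossing steps for $\lambda=1$.* Now $b=-\Delta$, where

$$\Delta=\tfrac12(1-3^{-19})s^{20}(1+O(s))\in(0,s^{20}).$$

So the step is well defined. Since $\tau\ge0\ge\tau_z$, (4.10) gives $0\le\tau\le s^2$. Equations (4.7)–(4.9) become

$$\begin{aligned}
\tau_u&=\frac{3\tau-s^2+O(s^3)}{2\Delta},\\
\tau_v&=\tau_u+\frac{\varphi(\tau_u)+k(s_u)\tau_u+O(s^8)}{\Delta},\\
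\tau_+&=\tau_v+\frac{\varphi(\tau_v)+k(s_v)\tau_v+O(s^8)}{\Delta}.
\end{aligned} \tag{4.11}$$

Hence $\tau_+=O(s^{-58})$, whereas $s_+^{-8}$ has order $s^{-64}$. So $x_+\in\Omega$. Together with Step 3, this shows that the method is defined for all $n$ and that the first coordinates tend to $0$.

If $x\in\Lambda$, then $3\tau-s^2\le-s^2/10$. Since $k\ge0$, (4.11) gives successively

$$\tau_u\le-\frac{s^2}{30\Delta},\qquad\tau_v\le\frac{\tau_u}{\Delta},\qquad\tau_+\le\frac{\tau_v}{\Delta}\le-\frac{s^{-58}}{30}.$$

The next step is then regular and returns to $\Lambda$. Consequently, after any one regular step, the iterates alternate between points of $\Lambda$ that tend to $0$ and points whose second coordinate tends to $-\infty$.

*Step 5: the exceptional points.* It remains to consider orbits all of whose steps are crossing. Fix $s$ and take $(m,m')=(3,1)$ in (4.6)–(4.9). These equations define $\tau_+$ as a continuous piecewise affine function of $\tau$.

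The slopes of $\tau_r$ and $\tilde\gamma$ are $O(s^{19})$. By (4.7), the slope of $\tau_u$ is at least $1/\Delta\ge2$. The slopes of $\varphi$ are at least $1$, so (4.8) and (4.9) show that the slopes of $\tau_v$ and $\tau_+$ are at least $2$ as well.

Two such orbits with the same $s_0$ therefore satisfy $|\tau_n-\tau_n'|\ge2^n|\tau_0-\tau_0'|$. Both $\tau_n$ and $\tau_n'$ lie in $[0,s_n^2]$, so $\tau_0=\tau_0'$.

The initial points of these orbits are described by countably many non-strict inequalities between continuous functions. They form a Borel set that meets each vertical line at most once. By Fubini's theorem it has measure zero. □

## 5. Numerical examples

**Example 5.1.** Let $X=Y=\mathbb R^2$ with the Euclidean norm and $D=U(0,1/2)$. Put $F(0)=0$ and

$$F(s,\tau)=(s,\ \tau+p(s,\tau)),\qquad p(s,\tau)=\frac{s^4\tau}{5(s^4+\tau^2)}.$$

Since $|p|\le s^2/10$, we have $F'(0)=I$. But $p_\tau(s,0)=1/5$ for $s\ne0$. So $F'$ is discontinuous at the root, and the results of [2, 6] do not apply.

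For $s\ne0$ put $\xi=\tau/s^2$ and $H(\xi)=2\xi^3/(1+\xi^2)^2$. Then $|H|\le3\sqrt3/8<2/3$, and

$$|p_\tau|\le\tfrac15,\qquad p_s=\tfrac25sH(\xi),\qquad sp_s+\tau p_\tau-p=\tfrac15s^2H(\xi).$$

For $s=0$, both $p$ and $\nabla p$ vanish. Thus we may take $\omega=1/4$ and $K=2/15$, and Theorem 2.1 gives the radius $\rho=5/16=0.3125$.

**Example 5.2.** Let $F(s,\tau)=(s,\ 2\tau+|\tau|-s^2)$. Newton's method reaches the root in at most two steps from every point of $\mathbb R^2$. If $0<\tau<\frac23s^2$, then

$$r=\Big(0,-\frac{s^2}3\Big),\qquad z=\Big(\frac s3,\ \frac\tau3-\frac{2s^2}9\Big),\qquad
F'(x)-3F'(z)=\begin{pmatrix}-2&0\\0&0\end{pmatrix}.$$

So method (1.2) is undefined on this whole cusp.

**Example 5.3.** The failures in Section 4 rest on an exact algebraic relation between the matrices $M_i$. On a curved cone, breakdown near the root can persist under perturbation.

Let $\Pi$ be the Euclidean projection of $\mathbb R^3$ onto the cone $\mathcal K=\{\xi:\xi_3\ge|\bar\xi|\}$, where $\bar\xi=(\xi_1,\xi_2)$. Let

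$$F(\xi)=M\xi+\Pi(\xi)+Q(\xi),\qquad M=\operatorname{diag}\big(\tfrac15,1,\tfrac12\big),\qquad Q(\xi)=(0,0,-\xi_3^2).$$

In the interior of $\mathcal K$ we have $\Pi'=I$. For $|\xi_3|<|\bar\xi|$ we have $\Pi(\xi)=\frac12(\xi_3+|\bar\xi|)(\bar\xi/|\bar\xi|,1)$.

For small $t>0$ take

$$x=t\big((1-t^2)\cos\theta,\ (1-t^2)\sin\theta,\ 1\big)\in\operatorname{int}\mathcal K.$$

Then $r=(0,0,-\frac23t^2+O(t^3))$, so $z\notin\mathcal K$. Hence $\Pi'(z)=I-\mathbf n\mathbf n^T+O(t)$, where $\mathbf n=(\cos\theta,\sin\theta,-1)^T/\sqrt2$. This gives

$$\frac{\det A}{\det(M+I)}=1-\tfrac32\mathbf n^T(M+I)^{-1}\mathbf n+O(t)=-\tfrac18\cos2\theta+O(t).$$

For each small $t$, the determinant is continuous in $\theta$ and changes sign on $[0,\pi/2]$. Thus points at which (1.2) is undefined accumulate at the root.

The argument uses only this sign change and the strict inequality $\mathbf n^T(M+I)^{-1}Q(\cos\theta,\sin\theta,1)>0$, which places $z$ outside $\mathcal K$. The conclusion therefore holds for all matrices close to $M$ and all homogeneous quadratic maps close to $Q$.

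## References

1. I.K. Argyros, S. George, S.M. Erappa, *Ball convergence for an eighth order efficient method under weak conditions in Banach spaces*, SeMA J. **74** (2017), no. 4, 513–521.
2. I.K. Argyros, S. George, S.M. Erappa, *Local convergence of a novel eighth order method under hypotheses only on the first derivative*, Khayyam J. Math. **5** (2019), no. 2, 96–107.
3. C. Bär, B. Hanke, *Local flexibility for open partial differential relations*, Comm. Pure Appl. Math. **75** (2022) 1377–1415.
4. X. Chen, Z. Nashed, L. Qi, *Smoothing methods and semismooth methods for nondifferentiable operator equations*, SIAM J. Numer. Anal. **38** (2000) 1200–1216.
5. A. Cordero, J.R. Torregrosa, M.P. Vassileva, *Increasing the order of convergence of iterative schemes for solving nonlinear systems*, J. Comput. Appl. Math. **252** (2013) 86–94.
6. J.P. Jaiswal, *Semilocal convergence of an eighth-order method in Banach spaces and its computational efficiency*, Numer. Algorithms **71** (2016) 933–951.
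7. P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966) 434–437.
8. M. Kojima, S. Shindo, *Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations*, J. Oper. Res. Soc. Japan **29** (1986) 352–375.
9. B. Kummer, *Newton's method for non-differentiable functions*, in: Advances in Mathematical Optimization, pp. 114–125, Akademie-Verlag, Berlin, 1988.
10. F.A. Potra, L. Qi, D. Sun, *Secant methods for semismooth equations*, Numer. Math. **80** (1998) 305–324.
11. L. Qi, J. Sun, *A nonsmooth version of Newton's method*, Math. Programming **58** (1993) 353–367.
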